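\documentclass[11pt]{article}

\usepackage[margin=2.6cm]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}

\newcommand{\xor}{\oplus}
\newcommand{\ra}{\rightarrow}
\newcommand{\xdash}{\vdash_{\xor}}
\newcommand{\I}{\mathrm{I}}
\newcommand{\Cs}{\mathsf{C}}
\newcommand{\Ftwo}{\mathbb{F}_2}
\newcommand{\Hs}{\mathcal{H}}
\newcommand{\DY}{T_{\mathit{DY}}}
\newcommand{\val}{\mathrm{val}}
\newcommand{\var}{\mathrm{var}}
\newcommand{\dig}{\mathsf{dig}}
\newcommand{\blk}{\mathsf{blk}}
\newcommand{\summ}{\mathsf{sum}}
\newcommand{\nil}{\mathsf{nil}}
\newcommand{\st}{\mathsf{st}}
\newcommand{\aux}{\mathsf{aux}}
\newcommand{\Add}{\mathsf{Add}}
\newcommand{\View}{\mathsf{View}}
\newcommand{\Core}{\mathsf{Core}}
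\newcommand{\parag}[1]{\paragraph{#1.}}

\title{Tight Bounds for Modular Reductions of\\ Horn Theories with XOR to the XOR-free Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
K\"usters and Truderung reduced the derivation problem for $\xor$-linear
Horn theories to a syntactic one, so that protocols with XOR can be
analyzed by tools without algebraic reasoning. If $k$ constants occur under
XOR, their reduction replaces the intruder's XOR rule by $\Theta(4^k)$
clauses. It simulates an application of this rule by one step, and it is
modular: facts are encoded one by one, independently of the rules.

In this paper, we determine how small such a reduction can be. We allow any
encoding of a fact by polynomially many ground atoms, and any clauses with a
bounded number of premises. Suppose that derivations may become longer by a
fixed factor strictly between the positive integers $d$ and $d+1$. We show
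that, up to polynomial factors, $2^{k/(2d)}$ clauses are then necessary and
sufficient for the Dolev-Yao intruder with XOR. In particular, at the price
of a factor $1+\varepsilon$ in derivation length, $4^k$ can be lowered to
its fourth root, but no further. The construction works for all
$\xor$-linear theories, with at most $(1+\varepsilon)d$ steps per XOR
operation on average. If the original normal form of messages and the
one-step simulation are kept, the optimum for the XOR rule is $\Theta(3^k)$.
\end{abstract}

\section{Introduction}

A standard way to analyze a cryptographic protocol for an unbounded number
of sessions is to describe the protocol and the intruder by Horn clauses and
to ask a tool, such as ProVerif \cite{Blanchet}, whether a secret is
derivable. K\"usters and Truderung \cite{KT} made this method available for
protocols that use the exclusive OR (XOR). They translate every
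$\xor$-linear Horn theory $T$ into a theory $T^+$ in which XOR is a free
function symbol. Apart from being sound and complete, their translation has
two useful properties. It is \emph{modular}, in that adding a fact to $T$
merely adds its normal form to $T^+$; their treatment of authentication
rests on this. Moreover, it \emph{preserves steps}: each step of a so-called
dominated derivation from $T$ becomes a single step from $T^+$.

However, $T^+$ is large. If $k$ constants occur under XOR, the one clause
$\I(x),\I(y)\ra\I(x\xor y)$, which lets the intruder add two messages, turns
into $\Theta(4^k)$ clauses. These essentially list the addition table of the
group generated by the constants. One may hope to avoid the table by a
better representation of messages. There is much room for this: a term can
carry any amount of precomputed information about the message it stands for,
and one clause can compare and rearrange any number of its subterms.

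We therefore ask how many clauses are needed under the \emph{best possible}
representation, and how this number falls when a few more steps are allowed.

\parag{Contribution of this paper}
We study modular reductions, which we call simulations
(Section~\ref{sec:prelim}). A simulation may use any signature and any
auxiliary predicates, and it may encode a fact by ground atoms of any size.
In the following summary, a fact is encoded by polynomially many atoms and
clauses have a bounded number of premises. In $T^+$, a fact is encoded by one
atom, and the clauses for the XOR rule have two premises. The
\emph{slowdown} of a simulation is the factor by which dominated derivations
may become longer.

First, we show that a simulation of the Dolev-Yao intruder with slowdown less
than $d+1$, for a fixed integer $d\ge1$, needs $2^{k/(2d)}/k^{O(1)}$ clauses
(Section~\ref{sec:lower}). With polynomially many clauses, some derivation
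with $\lfloor k/2\rfloor$ steps requires $\Omega(k^2/\log k)$ steps. No
complexity-theoretic assumption is involved.

Second, we show that the exponent $k/(2d)$ is exact
(Section~\ref{sec:reduction}). For every $\xor$-linear theory and fixed
$\varepsilon>0$, we construct a simulation that has $2^{k/(2d)}$ clauses, up
to a polynomial factor, and spends on average at most $(1+\varepsilon)d$
steps on an XOR operation. For $d=1$, there are thus far fewer clauses than
the addition table has \emph{rows}. The idea is to write the two operands and
the result in three different bases, any two of which share half of their
vectors. A linear hash function and the simplex code provide a consistent
choice of such bases for almost all additions in a derivation.

Third, we show that a change of representation is necessary for this gain
(Section~\ref{sec:normal}). With the normal form of \cite{KT} and one step per
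addition, $\Theta(3^k)$ clauses are necessary and sufficient for the XOR
rule.

We note that these results concern numbers of clauses and lengths of
derivations, and not the running time of a particular tool. Our reduction is
meant to show that the lower bound is tight. Its constants are large, and we
have not implemented it. We also leave open whether $\varepsilon$ can be
taken to be $0$.

\parag{Related work}
The closest work is \cite{KT}. From it we take the setting, the normal form,
and the existence of dominated derivations (Proposition~\ref{prop:kt}). In
\cite{CDP}, this reduction is extended and optimized for authentication, and
in \cite{KTDH} a reduction for Diffie-Hellman exponentiation is given. The
reduction of \cite{KT} is still proposed as a way to pass models with XOR to
ProVerif \cite{MIK}. We are not aware of an earlier lower bound for such
reductions, or of an earlier trade-off between their size and the length of
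derivations.

Native reasoning modulo XOR is available in Tamarin \cite{DHRS} and, as
reported in \cite{LeanDY}, has also been developed for ProVerif. Our lower
bounds do not apply to such reasoning. They measure what is lost by
replacing it with syntactic unification.

In propositional logic, lower bounds for representations of parity
constraints are proved in \cite{GK,EKMS}. Notably, it is shown in \cite{EKMS}
that a CNF encoding of the parity of $n$ bits with $s$ auxiliary variables
needs $\Omega(2^{n/(s+1)}/n)$ clauses, which is nearly matched by splitting
the input into blocks. Our dependence on $d$ comes from a similar splitting.
However, in that setting the representation of the input is fixed, and there
are no variables that range over terms. The free choice of representation
and the use of such variables are what lead to the factor $1/2$ in our
exponent.

Modularity is a familiar requirement in impossibility results for
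translations between logics \cite{Imielinski}. Our counting argument uses
Shearer's inequality \cite{CGFS}, in much the same way as the size bounds
for relational joins in \cite{AGM}. Our construction uses Reed-Solomon and
simplex codes \cite{MS}, hashing by polynomial evaluation as in \cite{AGHP},
and the folklore trick of storing a bit next to its complement, so that
negation becomes a swap.

\parag{Structure of this paper}
Section~\ref{sec:prelim} recalls dominated Horn theories and defines
simulations. The lower bound is proved in Section~\ref{sec:lower} and the
matching reduction is given in Section~\ref{sec:reduction}.
Section~\ref{sec:normal} deals with simulations that keep the original normal
form. Two routine proofs are deferred to the appendix.

\section{Preliminaries}\label{sec:prelim}

In this section, we recall what we need from \cite{KT}, define the class of
reductions to which our bounds apply, and fix a running example.

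\subsection*{Horn theories}

Let $\Sigma$ be a finite signature that contains a binary symbol $\xor$ and a
constant $0$. Ground terms over $\Sigma$ are called \emph{messages}. By
$\sim$ we denote the congruence generated by associativity and commutativity
of $\xor$ and the equations $x\xor x=0$ and $x\xor0=x$. A term is
\emph{standard} unless its top symbol is $\xor$. We write $\var(t)$ for the
set of variables of $t$.

A \emph{Horn theory} is a finite set of clauses
$\alpha_1,\dots,\alpha_n\ra\alpha_0$, $n\ge0$, in which each variable of the
conclusion $\alpha_0$ occurs in one of the premises
$\alpha_1,\dots,\alpha_n$. We refer to this as the \emph{variable condition}.
The theories to be reduced have unary predicates, among them $\I$, which
describes the knowledge of the intruder. The theories we construct may have
predicates of any arity; a fresh function symbol would make them unary. The
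clause $\I(x),\I(y)\ra\I(x\xor y)$ is the \emph{$\xor$-rule}.

Let $T$ be a Horn theory and $B$ a finite set of \emph{facts}, i.e., ground
atoms. A \emph{derivation} from $T\cup B$ is a sequence of ground atoms, each
of which belongs to $B$ or follows from earlier ones by an instance of a
clause of $T$. In the latter case we speak of a \emph{step}. Once derived, an
atom can be used any number of times. We write $T\cup B\vdash b$ if $b$ has a
derivation in which atoms are compared syntactically, and $T\cup B\xdash b$
if it has one in which they are compared modulo $\sim$.

\subsection*{Dominated derivations}

Let $\Cs=\{c_1,\dots,c_k\}$ be a set of pairwise inequivalent standard
messages, different from $0$, in which nothing can be canceled. Modulo
$\sim$, the sums of elements of $\Cs$ form a vector space $G$ of dimension
$k$ over $\Ftwo$. A term is \emph{dominated} (by $\Cs$) if each of its
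subterms $s\xor t$ has an operand equivalent to an element of $G$. A theory
is dominated if all terms in its clauses, other than the $\xor$-rule, are. We
assume that the $c_i$ are dominated, since the others cannot occur in a
dominated term. A theory is \emph{$\xor$-linear} if, outside the $\xor$-rule,
each sum has a ground operand. Every such theory is dominated by a suitable
set $\Cs$ \cite{KT}.

We identify a dominated term with its \emph{normal form}. This is a variable
or, with all proper subterms again in normal form, one of the following:
\begin{itemize}
\item a standard term;
\item an element of $G$, written as a sorted list
  $c_{i_1}\xor(c_{i_2}\xor(\cdots\xor c_{i_n}))$, $i_1<\dots<i_n$;
\item a term $a\xor s$, where $0\ne a\in G$ and $s\notin G$ is standard.
\end{itemize}
A subterm of the last kind is an \emph{active sum} if $s$ is not ground. By
$\|T\|$ we denote the number of clauses of $T$ plus the number of occurrences
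of active sums in $T$.

Every dominated message is equivalent to $a\xor t$ for a unique $a\in G$, its
\emph{offset}, and a unique $t$, its \emph{core}, which is $0$ or a standard
message outside $G$. If $m,m',m''$ are dominated messages with
$m\xor m'\sim m''$, then their offsets sum to $0$ and their cores form a
triple
\begin{equation}\label{eq:cores}
(t,t,0),\qquad(t,0,t),\qquad\text{or}\qquad(0,t,t).
\end{equation}
A derivation modulo XOR is \emph{dominated} if its atoms and the values of
the substitutions it uses are dominated.

\begin{proposition}[{\cite[Sections 3 and 4.3]{KT}}]\label{prop:kt}
If $T$, $B$, and $b$ are dominated and $T\cup B\xdash b$, then $b$ has a
dominated derivation from $T\cup B$ modulo XOR.
\end{proposition}

\subsection*{Simulations}

In the following definition, $b$ ranges over the dominated facts over the
predicates of $T$, and $B$ over the finite sets of such facts.

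\begin{definition}\label{def:sim}
A \emph{simulation} of a dominated theory $T$ is a triple $(S,E,Q)$. Here,
$S$ is a Horn theory over an arbitrary signature, and $E$ and $Q$ assign to
each $b$ a non-empty finite set of ground atoms. With
$E(B)=\bigcup_{b\in B}E(b)$, we require for all $B$ and $b$ that
\[
T\cup B\xdash b\quad\text{iff}\quad
S\cup E(B)\vdash b'\ \text{ for some } b'\in Q(b).
\]
The simulation has \emph{multiplicity} $M$ if all sets $E(b)$ and $Q(b)$ have
at most $M$ elements, and \emph{width} $w$ if all clauses of $S$ have at most
$w$ premises. It has \emph{slowdown} $\lambda$ if, whenever $b$ has a
dominated derivation from $T\cup B$ with $n$ steps, some member of $Q(b)$ has
a syntactic derivation from $S\cup E(B)$ with at most $\lambda n$ steps.
\end{definition}

Thus, $E$ encodes given facts and $Q$ encodes queries. Neither has to be
computable or to respect the structure of terms. Some requirement of
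modularity is needed for a lower bound, since an unrestricted map could
simply output the answer to the query. A bound on the slowdown is needed as
well, since the axioms of XOR can be written as Horn clauses.

The results of \cite[Section 4]{KT} say that $T^+$, with $E(b)=Q(b)=\{b\}$, is
a simulation with multiplicity $1$ and slowdown $1$. Each clause of $T^+$ is,
modulo XOR, an instance of a clause of $T$, and $\Theta(4^k)$ of them stem
from the $\xor$-rule.

\subsection*{Running example}

Let $\Cs$ consist of $k$ constants. The theory $\DY$ is the usual Dolev-Yao
intruder, as in \cite[Figure~1]{KT}. It contains the $\xor$-rule and the
rules for hashing, pairing, and symmetric and public-key encryption. Each of
the latter rules either applies a free function symbol to known messages, or
extracts an argument from a known message, possibly given a key.

We call a dominated theory $T$ \emph{neutral} if it contains the $\xor$-rule
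and, for all $a_0,\dots,a_r\in G$, we have
$T\cup\{\I(a_1),\dots,\I(a_r)\}\xdash\I(a_0)$ only if $a_0$ lies in the span
of $a_1,\dots,a_r$. The $\xor$-rule alone is neutral, and so is $\DY$. To see
the latter, suppose that $a_0$ is not in the span, and take a linear map
$\varphi:G\ra\Ftwo$ with $\varphi(a_0)=1$ that vanishes on $a_1,\dots,a_r$.
Evaluate messages in $\Ftwo$ by reading $c_i$ as $\varphi(c_i)$, other
constants as $0$, $\xor$ as addition, and every other function symbol as the
disjunction of its arguments. If $\I$ holds of $0$ only, then $\DY$ and the
given facts are true, while $\I(a_0)$ is false.

\section{The Lower Bound}\label{sec:lower}

In this section, we prove that a simulation cannot have both few clauses and
short derivations. We fix a neutral theory $T$, such as $\DY$, and a
simulation $(S,E,Q)$ of $T$ with $N$ clauses, multiplicity $M$, and width
$w$. The variable condition for $S$ will not be used. The hard instances are
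simple: the intruder has to add $n+1$ elements of $G$, which takes $n$ steps
modulo XOR.

\begin{theorem}\label{thm:lower}
Let $1\le n\le k-2$ and $D\ge0$ be integers. Suppose that, for all
$a_1,\dots,a_{n+1}\in G$, some member of $Q(\I(a_1\xor\cdots\xor a_{n+1}))$
can be derived from $S\cup E(\{\I(a_1),\dots,\I(a_{n+1})\})$ in at most $D$
steps. Then, with $P=(n+1)M+D$,
\[
(N+1)^D\,P^{wD+2}\ \ge\ 2^{n(k-n-1)/2}.
\]
\end{theorem}

Three choices of $n$ give the following corollary (see the appendix). Parts
(b) and (c) refer to families of simulations with $k\ra\infty$. Part (b)
shows that the bound does not merely reflect a start-up cost.

\begin{corollary}\label{cor:lower}
\begin{enumerate}[(a)]
\item If $k\ge3$ and the slowdown is less than $d+1$, for an integer $d\ge1$,
  then
  \[ N+1\ \ge\ \frac{2^{k/(2d)}}{2\,(2M+d)^{w+2}}. \]
\item Let $\lambda>0$ and $w$ be fixed, $M=2^{o(k)}$, and $0\le e=o(k)$. If
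  dominated derivations with $n$ steps are simulated in at most
  $\lambda n+e$ steps, for all $n$, then $N\ge2^{k/(2\lambda)-o(k)}$.
\item If $w$ is fixed and $N$ and $M$ are polynomial in $k$, then simulating
  some dominated derivation with $\lfloor k/2\rfloor$ steps requires
  $\Omega(k^2/\log k)$ steps.
\end{enumerate}
\end{corollary}

The idea of the proof is as follows. Once it is fixed which clauses a
derivation uses and how they are connected, the derivation can only test the
encoded facts against one tuple of terms with variables. Different facts then
interact only through shared variables. Since a shared variable occurs in at
least two of the facts, at most half of their total information is left free.

\parag{Proof of Theorem~\ref{thm:lower}}
We treat atoms, and tuples of atoms, as terms. For each $a\in G$, we list
$E(\I(a))$ and $Q(\I(a))$, with repetitions if necessary, as $M$-tuples $E_a$
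and $Q_a$. We say that $(a_0,\dots,a_{n+1})\in G^{n+2}$ is \emph{provable} if
some member of $Q(\I(a_0))$ can be derived from
$S\cup E(\{\I(a_1),\dots,\I(a_{n+1})\})$ in at most $D$ steps. We say that it
\emph{matches} a tuple $(t_0,\dots,t_{n+1})$ of terms if
$(Q_{a_0},E_{a_1},\dots,E_{a_{n+1}})$ is a syntactic instance of this tuple.

\begin{lemma}\label{lem:skeleton}
There is a set of at most $(N+1)^DP^{wD+2}$ tuples of terms such that an
element of $G^{n+2}$ is provable iff it matches one of them.
\end{lemma}

\begin{proof}
Take variables $z_{i,j}$, for $0\le i\le n+1$ and $1\le j\le M$, which stand
for the listed atoms, and let $\bar z_i=(z_{i,1},\dots,z_{i,M})$. A
\emph{skeleton} consists of a sequence of at most $D$ clauses of $S$, renamed
apart, a source for each of their premises, and one variable $z_{0,j}$
together with a source for it. A \emph{source} is a variable $z_{i,j'}$ with
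$i\ge1$ or the conclusion of a clause in the sequence. For a premise, this has
to be an earlier clause. There are at most $P$ choices for a source. So, the
number of skeletons is at most
\[
MP\sum_{j=0}^{D}(NP^w)^j\ \le\ P^2\big((N+1)P^w\big)^D.
\]

With a skeleton we associate the equations that identify each premise, and
the chosen $z_{0,j}$, with its source. By the definition of derivations,
$(a_0,\dots,a_{n+1})$ is provable iff the equations of some skeleton have a
ground solution that maps $(\bar z_0,\dots,\bar z_{n+1})$ to
$(Q_{a_0},E_{a_1},\dots,E_{a_{n+1}})$. The solutions of a solvable system are
the instances of its most general unifier $\sigma$. Hence, the tuples
$(\bar z_0\sigma,\dots,\bar z_{n+1}\sigma)$, one for each solvable skeleton,
are as required.
\end{proof}

To bound the number of matches of one tuple, we use Shearer's inequality in
the following form \cite{CGFS}. Let $A$ be a finite set of functions on a
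finite set $Y$, and let $Y_1,\dots,Y_r\subseteq Y$ cover every element of $Y$
at least twice. Then $|A|^2\le\prod_i|A_i|$, where $A_i$ is the set of
restrictions to $Y_i$ of members of $A$.

\begin{lemma}\label{lem:half}
Let $X$ be a finite set, $f_1,\dots,f_r$ maps from $X$ to ground terms, and
$t_1,\dots,t_r$ terms. Let $Z$ be the set of all $\bar x\in X^r$ such that
$(f_1(x_1),\dots,f_r(x_r))$ is an instance of $(t_1,\dots,t_r)$. If no two
members of $Z$ differ in exactly one coordinate, then $|Z|\le|X|^{r/2}$.
\end{lemma}

\begin{proof}
For $\bar x\in Z$, let $\theta_{\bar x}$ be the unique substitution on the
variables of $t_1,\dots,t_r$ with $t_i\theta_{\bar x}=f_i(x_i)$ for all $i$.
Let $Y$ be the set of variables that occur in at least two of the $t_i$, let
$Y_i=Y\cap\var(t_i)$, and let $A$ be the set of restrictions of the
$\theta_{\bar x}$ to $Y$. The restriction of $\theta_{\bar x}$ to $Y_i$
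depends only on $x_i$. So, $|A_i|\le|X|$, and Shearer's inequality yields
$|A|\le|X|^{r/2}$.

It remains to show that $|Z|=|A|$. Suppose that $\theta_{\bar x}$ and
$\theta_{\bar y}$ agree on $Y$, and fix $i$. Let $\theta$ agree with
$\theta_{\bar y}$ on $\var(t_i)$ and with $\theta_{\bar x}$ elsewhere. Then
$t_i\theta=f_i(y_i)$, and $t_j\theta=f_j(x_j)$ for $j\ne i$. Thus, replacing
$x_i$ by $y_i$ in $\bar x$ gives a member of $Z$, and the assumption implies
$x_i=y_i$. As $i$ was arbitrary, $\bar x=\bar y$.
\end{proof}

We can now finish the proof of Theorem~\ref{thm:lower}. Let $X$ be the span of
$c_{n+2},\dots,c_k$. For $x_0,\dots,x_{n+1}\in X$, put
\[
a_0=c_1\xor\cdots\xor c_{n+1}\xor x_0,\qquad
a_i=c_i\xor x_i\quad(1\le i\le n+1).
\]
If $x_0\xor\cdots\xor x_{n+1}=0$, then $(a_0,\dots,a_{n+1})$ is provable by
assumption. Conversely, suppose that it is provable. Since $T$ is neutral,
$a_0$ is a linear combination of $a_1,\dots,a_{n+1}$. Comparing the
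coefficients of $c_1,\dots,c_{n+1}$ shows that every $a_i$ occurs in this
combination, so $x_0\xor\cdots\xor x_{n+1}=0$.

Hence, exactly $|X|^{n+1}$ choices of $(x_0,\dots,x_{n+1})$ give a provable
tuple, and no two of them differ in exactly one coordinate. By
Lemma~\ref{lem:half}, each tuple of terms from Lemma~\ref{lem:skeleton}
accounts for at most $|X|^{(n+2)/2}$ choices. So, there are at least
$|X|^{n/2}=2^{n(k-n-1)/2}$ such tuples. \qed

\parag{The role of the assumptions}
Each of the following devices adds two given elements of $G$ in a constant
number of steps, with a constant number of clauses. A clause of width $k+2$
can look up all $k$ bits of the sum in a table with four entries. An encoding
of multiplicity $2^k+1$ can supply a row of the addition table along with
each fact. An atom with variables can describe such a row by swaps of bits
(see Section~\ref{sec:function}). This is why the bound depends on $w$ and
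$M$, and why facts have to be encoded by ground atoms, as they are under the
variable condition.

\parag{Abelian groups}
The two lemmas also limit the extension of the approach to other operators.
Replace XOR by the operation $+$ of a free Abelian group, with the rules
$\I(x),\I(y)\ra\I(x+y)$ and $\I(x)\ra\I(-x)$, and let facts range over the
integer combinations of three constants. For $x_0,x_1,x_2\in\{1,\dots,2q\}$,
the message $c_1+c_2+x_0c_3$ is derivable from $c_1+x_1c_3$ and $c_2+x_2c_3$
iff $x_0=x_1+x_2$, and then one step suffices. There are at least $q^2$ such
triples, and one tuple of terms accounts for at most $(2q)^{3/2}$ of them.
The bound in Lemma~\ref{lem:skeleton} does not depend on $q$. Hence, no finite
theory simulates these rules with bounded multiplicity and bounded slowdown.

\section{The Reduction}\label{sec:reduction}

In this section, we construct a simulation that meets the lower bound. We
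define it and state its properties in Section~\ref{sec:function}, illustrate
it in Section~\ref{sec:example}, and prove it correct in
Section~\ref{sec:proof}. Throughout, $T$ is an arbitrary dominated theory, $d$
is an integer with $1\le d\le k$, and $0<\varepsilon\le1$ is fixed. Constants
in $O(\cdot)$ depend only on $\varepsilon$. All function and predicate symbols
introduced below are fresh.

\subsection{The Reduction Function}\label{sec:function}

Let $\ell$ be the least integer with $2^\ell\ge18/\varepsilon$, and put
\[
W=\Ftwo^{\ell},\qquad p=2^{\ell-1},\qquad
L=\max\{\ell,\lceil k/(dp)\rceil\}.
\]
Let $F$ be the field with $2^L$ elements, which we also regard as $\Ftwo^L$.
Since $dpL\ge k$, we can fix $\Ftwo$-linear maps $\iota:G\ra(F^p)^d$ and
$\rho:(F^p)^d\ra G$ with $\rho(\iota(a))=a$, by padding with zeros and
discarding the padding. The $d$ components of $\iota(a)$ will be added one
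after the other.

\parag{Blocks}
Choose distinct elements $\gamma_\omega\in F$, for $\omega\in W$, and let
$g_\omega=(1,\gamma_\omega,\dots,\gamma_\omega^{p-1})$. By the Vandermonde
determinant, any $p$ of these $2p$ vectors form a basis of $F^p$. For
$\tau\in W$, let
\[
W_\tau=\{\omega\in W\mid\langle\omega,\tau\rangle=1\},
\]
where $\langle\cdot,\cdot\rangle$ is the inner product modulo $2$. Then
$W_0=\emptyset$, and $|W_\tau|=p$ for $\tau\ne0$.

The \emph{digit} $[\xi]$, for $\xi\in F$, is a term $\dig(\cdots)$ with $L$
pairs of arguments. Its $j$th pair is $\mathsf{lo},\mathsf{hi}$ if the $j$th
bit of $\xi$ is $0$, and $\mathsf{hi},\mathsf{lo}$ otherwise. For any term $x$
with top symbol $\dig$ and $\delta\in F$, let $x^\delta$ result from $x$ by
swapping the two entries of each pair for which $\delta$ has bit $1$. This
operation commutes with substitutions, and $[\xi]^\delta=[\xi+\delta]$.

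\begin{definition}
A \emph{block of type} $\tau\in W$ is a term
$u=\blk_\tau(([\xi_\omega])_{\omega\in W_\tau})$, with one digit for each
$\omega\in W_\tau$. Its \emph{value} is
$\val(u)=\sum_{\omega\in W_\tau}\xi_\omega g_\omega\in F^p$.
\end{definition}

For $\tau\ne0$, every vector in $F^p$ is the value of exactly one block of
type $\tau$. The only block of type $0$ is a constant, denoted by $\nil$, with
value $0$.

We call $(\tau_1,\tau_2,\tau_3)\in W^3$ \emph{admissible} if
$\tau_1+\tau_2+\tau_3=0$ or one of the $\tau_i$ is $0$. In both cases, no
$\omega$ lies in all three sets $W_{\tau_i}$.

\begin{definition}\label{def:add}
Let $(\tau_1,\tau_2,\tau_3)$ be admissible, let
$U=W_{\tau_1}\cup W_{\tau_2}\cup W_{\tau_3}$, and let $\delta\in F^U$ satisfy
$\sum_{\omega\in U}\delta_\omega g_\omega=0$. The \emph{$\Add$-pattern} for
these data is the atom $\Add(u_1,u_2,u_3)$, where $u_i$ has top symbol
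$\blk_{\tau_i}$ and the arguments at $\omega\in U$ are as follows.
\begin{enumerate}[(i)]
\item If $\omega\in W_{\tau_i}$ for only one index $i$, then the argument of
  $u_i$ is $[\delta_\omega]$.
\item If this holds for two indices $i<j$, then the argument of $u_i$ is
  $x_\omega$ and that of $u_j$ is $x_\omega^{\delta_\omega}$. Here,
  $x_\omega$ is $\dig$ applied to $2L$ new variables.
\end{enumerate}
\end{definition}

The following lemma is the key to the reduction.

\begin{lemma}\label{lem:add}
\begin{enumerate}[(a)]
\item There are $O(2^{k/(2d)})$ $\Add$-patterns. In each of them, every
  variable of the third argument occurs in one of the first two.
\item If $\Add(u,u',u'')$ is an instance of an $\Add$-pattern and $u,u'$ are
  blocks, then $u''$ is a block and $\val(u'')=\val(u)+\val(u')$.
\item If $u,u',u''$ are blocks with an admissible triple of types and
  $\val(u'')=\val(u)+\val(u')$, then $\Add(u,u',u'')$ is an instance of an
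  $\Add$-pattern.
\end{enumerate}
\end{lemma}

\begin{proof}
(a) An admissible triple spans a space of dimension at most $2$. So, at least
a quarter of the $2p$ elements of $W$ is orthogonal to it, and $|U|\le3p/2$.
If $U\ne\emptyset$, the vectors $g_\omega$, $\omega\in U$, span $F^p$. The
possible $\delta$ therefore form a space of dimension at most $p/2$ over $F$.
As $L\le\ell+k/(dp)$, the number of patterns is at most
\[
2^{3\ell}\,2^{Lp/2}\ \le\ 2^{3\ell+\ell p/2}\,2^{k/(2d)}.
\]
The statement on variables is clear from (ii).

(b) Each argument of $u''$ is either $[\delta_\omega]$ or obtained from a
digit of $u$ or $u'$ by swaps. So, $u''$ is a block. For each $\omega\in U$,
the one or two coefficients of $g_\omega$ in the three blocks sum to
$\delta_\omega$. Hence, the three values sum to
$\sum_\omega\delta_\omega g_\omega=0$.

(c) Let $\delta_\omega$ be the sum of the one or two coefficients of
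$g_\omega$ in the three blocks. Then $\sum_\omega\delta_\omega g_\omega=0$,
and the pattern for this $\delta$ has the required instance.
\end{proof}

\parag{Encoding messages}
Clauses compare messages syntactically, so within a derivation equal offsets
have to get equal types. Also, the types should sum to $0$ when the offsets
do. We achieve both, with few exceptions, by letting the type be a linear
hash of the offset.

Let $K$ be the field with $2^{\ell+\lceil\log_2k\rceil}$ elements, written as
bit vectors. For $a=\bigoplus_{i\in J}c_i$ and $\zeta,\eta\in K$, let
$h_{\zeta,\eta}(a)\in W$ consist of the first $\ell$ bits of
$\eta\sum_{i\in J}\zeta^{i-1}$. This defines a family $\Hs$ of $O(k^2)$
linear maps from $G$ to $W$. If $a\ne0$, the sum vanishes for at most $k-1$
values of $\zeta$. For every other $\zeta$ and uniform $\eta$, the product is
uniform in $K$. So, for uniform $\zeta$ and $\eta$,
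\begin{equation}\label{eq:hash}
\Pr[h_{\zeta,\eta}(a)=0]\ \le\ 2^{1-\ell}\qquad\text{for every }a\ne0.
\end{equation}

Fix linearly independent $\tau^*,\tau^{**}\in W$, and let $h\in\Hs$. We call
$a\in G$ \emph{exceptional} for $h$ if $a\ne0$ and $h(a)=0$. The \emph{type}
of $a$ is $\tau^*$ if $a$ is exceptional, and $h(a)$ otherwise. Let $[a]_h$ be
the list of $d$ blocks of this type whose values are the components of
$\iota(a)$. In particular, $[0]_h=\nil,\dots,\nil$.

A term, atom, or clause is \emph{plain} if it is dominated and contains
$\xor$ only within ground subterms. For a plain term $t$, we define $t^h$ by
\begin{align*}
x^h&=x&&\text{for a variable }x,\\
f(t_1,\dots,t_n)^h&=f(t_1^h,\dots,t_n^h)&&\text{for }f\ne\xor,\ n\ge0,\\
m^h&=\summ([a]_h,t^h)&&\text{for a non-standard message $m$ with offset $a$ and core $t$.}
\end{align*}
This extends to plain atoms and clauses. If $t$ is plain, $\theta$ maps its
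variables to dominated messages, and $\theta^h(x)=\theta(x)^h$, then
\begin{equation}\label{eq:hom}
(t\theta)^h=t^h\theta^h.
\end{equation}
We put $E(b)=Q(b)=\{b^h\mid h\in\Hs\}$.

To pass between an encoded message and its offset and core, we use the $k+2$
\emph{$\View$-patterns} for $h$:
\[
\View(\summ(\bar u,t),\bar u,t),\qquad
\View(t,[0]_h,t),\qquad
\View(c^h,[c]_h,0)\quad(c\in\Cs),
\]
where $\bar u=u_1,\dots,u_d$ and $t$ are variables. The three
\emph{$\Core$-patterns} are $\Core(t,t,0)$, $\Core(t,0,t)$, and
$\Core(0,t,t)$; compare \eqref{eq:cores}.

\parag{Gates}
We next isolate the XOR operations of $T$. A \emph{gate} is a clause of the
form
\[
\Gamma\ra\beta\{x\xor y/z\}.
\]
Here, $\Gamma$ is a list of plain atoms, $\beta$ is a plain atom, $z$ is the
only variable of $\beta$ that does not occur in $\Gamma$, $x$ is a variable of
$\Gamma$, and $y$ is another variable of $\Gamma$ or an element of $G$. The
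$\xor$-rule is a gate, with $\beta=\I(z)$.

We say that a derivation from $T\cup B$ has \emph{cost} $(n_0,n_\xor)$ if
$n_0$ of its steps use clauses other than the $\xor$-rule, and it performs
$n_\xor$ \emph{XOR operations}. A step with the $\xor$-rule performs one such
operation, and any other step performs one for each occurrence of an active
sum in its clause. The following lemma is proved in the appendix.

\begin{lemma}\label{lem:gates}
In polynomial time, one can construct a theory $T'$ with at most $\|T\|$
clauses, each of them plain or a gate, which has no larger width than $T$ and
contains the plain clauses of $T$, such that for all $B$ and $b$ as in
Definition~\ref{def:sim}:
\begin{enumerate}[(a)]
\item If $T'\cup B\xdash b$, then $T\cup B\xdash b$.
\item If $b$ has a dominated derivation of cost $(n_0,n_\xor)$ from $T\cup B$,
  then it has a dominated derivation from $T'\cup B$ with $n_0$ applications
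  of plain clauses and $n_\xor$ applications of gates.
\end{enumerate}
\end{lemma}

\parag{The clauses}
A gate is implemented by two \emph{programs}, which are sequences of
$\Add$-atoms. Both compute blocks $\bar u''$ from blocks $\bar u$ and
$\bar u'$. The \emph{fast} program consists of the $d$ instructions
$\Add(u_i,u_i',u_i'')$. The \emph{slow} program has $4d$ instructions, namely,
for $i=1,\dots,d$,
\[
\Add(u_i,\nil,v_i),\quad\Add(u_i',\nil,v_i'),\quad
\Add(v_i,v_i',v_i''),\quad\Add(v_i'',\nil,u_i'').
\]
All arguments other than $\nil$ are new variables. Adding $\nil$ serves to
change the type of a block.

Consider a gate $\Gamma\ra\beta\{x\xor y/z\}$, a map $h\in\Hs$, and one of the
two programs, say of length $D$. We form the \emph{chain}
\[
\Gamma^h\ra\st_1(\bar z_1),\qquad
\st_1(\bar z_1)\ra\st_2(\bar z_2),\qquad\dots,\qquad
\st_{D-1}(\bar z_{D-1})\ra\beta^h,
\]
which for $D=1$ is just $\Gamma^h\ra\beta^h$. The $j$th link of the chain
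carries the $j$th instruction as a \emph{condition}. In addition, with new
variables $t,t',t''$, the first link carries the conditions
\begin{equation}\label{eq:entry}
\View(x,\bar u,t),\qquad\View(y^h,\bar u',t'),\qquad\Core(t,t',t''),
\end{equation}
and the last link carries the condition
\begin{equation}\label{eq:exit}
\View(z,\bar u'',t'').
\end{equation}
The list $\bar z_j$ consists of the variables of $\Gamma$ and of the
conditions of the first $j$ links. Each chain has its own predicates $\st_j$.

A ground condition \emph{holds} if it is an instance of an $\Add$-, $\View$-,
or $\Core$-pattern. Conditions do not become premises; they are compiled away.
For each link, we choose in all possible ways one pattern for each of its
conditions, renamed apart. If the conditions are simultaneously unifiable with
the chosen patterns, we apply the most general unifier to the link and output
the resulting clause. The ground instances of the clauses obtained are exactly
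the ground instances of the link under substitutions for which its conditions
hold.

Finally, $S$ consists, for every $h\in\Hs$, of the clauses $R^h$ for the plain
clauses $R$ of $T'$, and of the clauses obtained from the two chains of each
gate of $T'$. We can now state the main result of this section.

\begin{theorem}\label{thm:upper}
For fixed $0<\varepsilon\le1$, every dominated theory $T$, and every integer
$1\le d\le k$, the triple $(S,E,Q)$ is a simulation of $T$ with the following
properties.
\begin{enumerate}[(a)]
\item $S$ has $O(\|T\|\,k^6\,2^{k/(2d)})$ clauses, each of size polynomial in
  the size of $T$ and $\Cs$. The multiplicity is $O(k^2)$, and the width is
  at most that of $T$.
\item If $b$ has a dominated derivation of cost $(n_0,n_\xor)$ from
  $T\cup B$, then some member of $Q(b)$ has a syntactic derivation from
  $S\cup E(B)$ with at most $n_0+(1+\varepsilon)\,d\,n_\xor$ steps.
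\end{enumerate}
\end{theorem}

Clauses and facts without $\xor$ are left as they are. In particular, for a
query $b$ without $\xor$, such as the secrecy of a nonce, we have $T\xdash b$
iff $S\vdash b$. For our running example, the two bounds meet.

\begin{corollary}\label{cor:tight}
Fix an integer $d\ge1$ and $d<\lambda<d+1$. For $k\ge d$, the theory $\DY$ has
a simulation with slowdown $\lambda$, width $2$, multiplicity $O(k^2)$, and
$2^{k/(2d)}k^{O(1)}$ clauses. Every simulation of $\DY$ with slowdown
$\lambda$, bounded width, and polynomial multiplicity has at least
$2^{k/(2d)}/k^{O(1)}$ clauses.
\end{corollary}

\begin{proof}
As $\DY$ has no active sums, a derivation of cost $(n_0,n_\xor)$ has
$n_0+n_\xor$ steps. Apply Theorem~\ref{thm:upper} with
$\varepsilon=\lambda/d-1$, and Corollary~\ref{cor:lower}(a).
\end{proof}

In the same way, the choice $d=\lceil k/\log_2k\rceil$ shows that
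Corollary~\ref{cor:lower}(c) is tight for $\DY$ up to a constant factor.

\subsection{Example}\label{sec:example}

We illustrate the clauses for the $\xor$-rule with $d=1$, even $k$, and
$\ell=2$, which is smaller than the theorem requires. Then $p=2$, and $G$ can
be identified with $F^2$, where $|F|=2^{k/2}$. Call the non-zero elements of
$W$ simply $1,2,3$. The non-empty sets $W_\tau$ are $\{1,2\}$, $\{2,3\}$, and
$\{1,3\}$, and we use them as names for the types. For readability, we take
$g_1=(1,0)$, $g_2=(0,1)$, and $g_3=(1,1)$; all that matters is that any two of
these vectors form a basis.

For each $\delta\in F$, the fast program yields, among others, the clause
\[
\I(\summ(\blk_{12}(x_1,x_2),t)),\ \I(\summ(\blk_{23}(x_2^\delta,x_3),0))
\ \ra\ \I(\summ(\blk_{13}(x_1^\delta,x_3^\delta),t)),
\]
where each $x_i$ is $\dig$ applied to $k$ variables. It is correct because
\[
(\xi_1g_1+\xi_2g_2)+((\xi_2+\delta)g_2+\xi_3g_3)
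=(\xi_1+\delta)g_1+(\xi_3+\delta)g_3 .
\]
This clause covers $|F|^3=2^{3k/2}$ entries of the addition table, the maximum
that Lemma~\ref{lem:half} permits, whereas a clause of $T^+$ for the same task
names both offsets. The $2^{k/2}$ choices of $\delta$ cover the whole table,
provided that the three offsets have three different non-zero types. With
$\ell=2$, a random hash function often fails to provide such types. Larger
values of $\ell$ make this rare, without changing the exponent.

\subsection{Proof of Theorem~\ref{thm:upper}}\label{sec:proof}

We first check that $S$ is a Horn theory of the stated size.

\begin{lemma}\label{lem:size}
$S$ satisfies the variable condition and part (a) of Theorem~\ref{thm:upper}.
\end{lemma}

\begin{proof}
In a $\View$-pattern, the first argument has the same variables as the other
arguments together. In a $\Core$- or $\Add$-pattern, the variables of the last
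argument occur in the first two. Let $\sigma$ be a unifier used to compile a
link. Go through the conditions of the link in the order \eqref{eq:entry},
instruction, \eqref{eq:exit}, as far as they are present. For each variable $v$
that a condition introduces, the variables of $v\sigma$ then occur in the
premises of the compiled clause. This gives the variable condition.

For each $h$, a gate has $5d$ links. A link has at most three $\View$
conditions, at most one $\Core$ condition, and one $\Add$ condition. By
Lemma~\ref{lem:add}(a), it yields $O(k^32^{k/(2d)})$ clauses. With
$|\Hs|=O(k^2)$ and $d\le k$, we obtain the number of clauses and the
multiplicity.

A list of $d$ blocks has size $O(dpL)=O(k)$. The unifiers map each variable to
a variable, a constant, a block with variables in place of some bits, a
subterm of an encoded ground term of $T'$ or $\Cs$, or a $\summ$-term with
such arguments. So, the clauses have polynomial size. The first link of a
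chain has as many premises as the gate, and the other links have one.
\end{proof}

Next, we show that the reduction is sound. A derivation from $S$ may mix
different hash functions and may produce terms that are not of the form $m^h$.
We therefore decode a larger class of terms. The \emph{well-formed} terms and
their \emph{values} are defined inductively. If $f\in\Sigma\setminus\{\xor\}$
and $t_1,\dots,t_n$ are well-formed, then so is $f(t_1,\dots,t_n)$, with value
$f(\val(t_1),\dots,\val(t_n))$. If $\bar u$ is a list of $d$ blocks and $t$ is
well-formed, then so is $\summ(\bar u,t)$, with value
$\rho(\val(\bar u))\xor\val(t)$. Both notions extend to atoms over the
predicates of $T'$. By induction, $m^h$ is well-formed and $\val(m^h)\sim m$
for every dominated message $m$.

\begin{lemma}\label{lem:sound}
If $S\cup E(B)\vdash b^h$ for some $h\in\Hs$, then $T\cup B\xdash b$.
\end{lemma}

\begin{proof}
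We use three observations, which follow directly from the definitions.
\begin{enumerate}[(i)]
\item For a plain atom $\alpha$ and a ground substitution $\theta$, the atom
  $\alpha^h\theta$ is well-formed iff $\theta$ maps the variables of $\alpha$
  to well-formed terms. In that case,
  $\val(\alpha^h\theta)\sim\alpha(\val\circ\theta)$. This holds because no
  variable of $\alpha^h$ lies below $\summ$.
\item If $\View(m,\bar u,t)$ holds, then $m$ is well-formed iff $\bar u$ is a
  list of blocks and $t$ is well-formed. In that case,
  $\val(m)\sim\rho(\val(\bar u))\xor\val(t)$.
\item If $\Core(t,t',t'')$ holds and $t,t'$ are well-formed, then so is $t''$,
  and $\val(t'')\sim\val(t)\xor\val(t')$.
\end{enumerate}

Consider a syntactic derivation from $S\cup E(B)$. We show by induction that
each of its atoms over a predicate of $T'$ is well-formed and has a value that
is derivable from $T'\cup B$ modulo XOR. By Lemma~\ref{lem:gates}(a), this
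suffices. The claim is true for the members of $E(B)$. For the other atoms,
there are two cases.

\medskip\noindent\emph{Case 1.} The atom is obtained by a clause $R^h$, with
$R$ plain, and a substitution $\theta$. By the induction hypothesis and (i),
$\theta$ maps the variables of the premises, and hence all variables of $R$,
to well-formed terms. So, the atom is well-formed, and its value is obtained
by applying $R$ with $\val\circ\theta$.

\medskip\noindent\emph{Case 2.} The atom is obtained from the last link of a
chain for a gate $\Gamma\ra\beta\{x\xor y/z\}$. An atom with predicate $\st_j$
can only be produced by the $j$th link of its chain, and it records all
variables used so far. Tracing the chain back, we thus find one ground
substitution $\theta$ such that the atoms $\Gamma^h\theta$ occur earlier in
the derivation, all conditions of the chain hold under $\theta$, and the atom
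in question is $\beta^h\theta$.

By the induction hypothesis and (i), $\theta$ maps the variables of $\Gamma$
to well-formed terms. In particular, $x\theta$ and $y^h\theta$ are
well-formed. By \eqref{eq:entry}, (ii), and (iii), $\bar u\theta$ and
$\bar u'\theta$ are lists of blocks, and $t\theta,t'\theta,t''\theta$ are
well-formed. We apply Lemma~\ref{lem:add}(b) to the instructions in turn. For
either program, it follows that $\bar u''\theta$ is a list of blocks with
$\val(\bar u''\theta)=\val(\bar u\theta)+\val(\bar u'\theta)$. By
\eqref{eq:exit}, (ii), (iii), and the linearity of $\rho$, the term $z\theta$
is well-formed and
\[
\val(z\theta)\ \sim\ \val(x\theta)\xor\val(y^h\theta).
\]
Hence, by (i), $\beta^h\theta$ is well-formed, and its value is obtained by
applying the gate with $\val\circ\theta$.
\end{proof}

It remains to prove completeness and to count the steps.

\begin{lemma}\label{lem:complete}
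Part (b) of Theorem~\ref{thm:upper} holds.
\end{lemma}

\begin{proof}
Let $\pi$ be the dominated derivation of $b$ from $T'\cup B$ given by
Lemma~\ref{lem:gates}(b), with all messages in normal form. For an arbitrary
$h\in\Hs$, we derive $\alpha^h$ for the atoms $\alpha$ of $\pi$ in turn. If
$\alpha\in B$, then $\alpha^h\in E(B)$. If $\alpha$ is obtained by a plain
clause $R$, then by \eqref{eq:hom} one step with $R^h$ suffices.

Now, let $\alpha$ be obtained by a gate $\Gamma\ra\beta\{x\xor y/z\}$ and a
substitution $\theta$. Let $m=x\theta$ and $m'=y\theta$, and let $m''$ be the
normal form of $m\xor m'$, which is dominated because it occurs in $\alpha$.
Extend $\theta$ by $\theta(z)=m''$. Let $a,a',a''$ be the offsets of
$m,m',m''$. We extend $\theta^h$ by mapping $\bar u,\bar u',\bar u''$ to
$[a]_h,[a']_h,[a'']_h$, and $t,t',t''$ to the encodings of the three cores.

The $\Core$ condition holds by \eqref{eq:cores}. The $\View$ conditions hold
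as well: we use the first pattern for a non-standard message, the second for a
standard message outside $\Cs$ (including $0$), and the third for an element
of $\Cs$. For the instructions, we distinguish two cases.

\medskip\noindent\emph{Case 1.} None of $a,a',a''$ is exceptional for $h$. Then
their types are $h(a),h(a'),h(a'')$, and these sum to $0$. Also,
$\iota(a'')=\iota(a)+\iota(a')$. By Lemma~\ref{lem:add}(c), all instructions of
the fast program hold. With \eqref{eq:hom}, its chain derives $\alpha^h$ in $d$
steps.

\medskip\noindent\emph{Case 2.} One of $a,a',a''$ is exceptional. We map
$v_i,v_i',v_i''$ to the blocks of types $\tau^*$, $\tau^{**}$, and
$\tau^*+\tau^{**}$ whose values are the $i$th components of $\iota(a)$,
$\iota(a')$, and $\iota(a'')$, respectively. In each instruction of the slow
program, the types then sum to $0$ or include $0$, and the values sum to $0$.
By Lemma~\ref{lem:add}(c), all instructions hold, and the chain derives
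$\alpha^h$ in $4d$ steps.

\medskip
So, $b^h$ is derivable for every $h$. Finally, choose $h$ at random. The
offsets in $\pi$ do not depend on $h$. By \eqref{eq:hash}, a given application
of a gate falls under Case~2 with probability at most $3\cdot2^{1-\ell}$. The
expected number of steps is therefore at most
\[
n_0+n_\xor\,(d+3d\cdot3\cdot2^{1-\ell})
\ =\ n_0+(1+18\cdot2^{-\ell})\,d\,n_\xor
\ \le\ n_0+(1+\varepsilon)\,d\,n_\xor ,
\]
and some $h\in\Hs$ needs no more than this.
\end{proof}

By Proposition~\ref{prop:kt} and Lemma~\ref{lem:complete}, $T\cup B\xdash b$
implies that a member of $Q(b)$ is derivable from $S\cup E(B)$.
Lemma~\ref{lem:sound} gives the converse. Together with Lemma~\ref{lem:size},
this proves Theorem~\ref{thm:upper}.

\section{Keeping the Normal Form}\label{sec:normal}

The reduction in the previous section changes the representation of messages.
In this section, we determine what can be achieved with the sorted lists of
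\cite{KT}. Some improvement is possible even then, because a clause does not
have to name the constants in two lists. It only has to say how the lists are
merged.

\begin{theorem}\label{thm:normal}
\begin{enumerate}[(a)]
\item For every dominated theory $T$, the clauses of $T^+$ that stem from the
  $\xor$-rule can be replaced by fewer than $6\cdot3^k$ clauses with two
  premises, such that the result, with $E(b)=Q(b)=\{b\}$, is still a
  simulation with slowdown $1$.
\item Let $\Cs$ consist of $k\ge4$ constants and let $T$ be neutral. Suppose
  that a simulation of $T$ with $E(b)=Q(b)=\{b\}$ has $N$ clauses, width $w$,
  and slowdown less than $d+1$, for an integer $d\ge1$. Then
  \[ (N+1)^d\,(d+2)^{wd+2}\ \ge\ 3^{k-4}. \]
  In particular, $N=\Omega(3^k)$ for $d=1$ and fixed $w$.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) Consider dominated messages $m,m',m''$ in normal form with
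$m\xor m'\sim m''$. Each of them is $0$ or is built by $\xor$ from its
\emph{summands}, which are elements of $\Cs$ and possibly a non-zero core.
Every summand belongs to exactly two of the three messages. In
$\I(m),\I(m')\ra\I(m'')$, replace the summands by variables, using equal
variables exactly for equal summands. The resulting clause satisfies the
variable condition and is an instance of the $\xor$-rule modulo XOR. So, it is
sound. It also has the given step as a syntactic instance.

Up to renaming, the clause is determined by two pieces of data. The first is a
word of length at most $k$ over three letters, which says for each summand
from $\Cs$, in increasing order, which message lacks it. The second says which
message lacks the non-zero core, or that there is no such core. This gives at
most $4\sum_{j\le k}3^j<6\cdot3^k$ clauses.

\medskip
(b) We apply Lemma~\ref{lem:skeleton} with $n=1$, $M=1$, and $D=d$, so that
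$P=d+2$. Call $(a_0,a_1,a_2)\in G^3$ \emph{tagged} if $c_1$ occurs exactly in
$a_0$ and $a_1$, and $c_2$ occurs exactly in $a_0$ and $a_2$. As in
Section~\ref{sec:lower}, a tagged triple is provable iff it sums to $0$. Call
a tagged triple \emph{full} if every $c_i$ occurs in exactly two of its three
lists, with $c_{k-1}$ missing from $a_2$ and $c_k$ missing from $a_0$. There
are $3^{k-4}$ full triples, and they are all provable. It thus suffices to show
that a tuple $(t_0,t_1,t_2)$ from Lemma~\ref{lem:skeleton} is matched by at
most one full triple.

Suppose that a full triple matches with a substitution $\theta$. We claim that
$\theta$ maps all variables to constants. The list $a_0$ ends with $c_{k-1}$,
the list $a_1$ ends with $c_{k-1},c_k$, and the list $a_2$ ends with $c_j,c_k$
for some $j<k-1$. So, no two of the lists have a common suffix of length at
least $2$. If $\theta(x)$ is not a constant, then it is a suffix of length at
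least $2$ or a whole atom. Hence, $x$ occurs only once in $(t_0,t_1,t_2)$.
Deleting the last constant from $\theta(x)$ then gives a matching triple that
is tagged and does not sum to $0$. This is impossible, and the claim follows.

Now, suppose that two different full triples match, with substitutions $\theta$
and $\theta'$. By the claim, each $t_i$ describes a list of fixed length whose
entries are constants and variables. Order the constants by their indices. By
symmetry, we may assume that $\theta'(x)<\theta(x)$ for some variable $x$.
Choose such an $x$ with $\theta(x)$ least. In all tagged triples, $c_1$ and
$c_2$ occupy the same positions. So, neither $\theta(x)$ nor $\theta'(x)$ is one
of them.

Consider a list in which $x$ occurs. If an entry $s$ precedes $x$, then
$s\theta<\theta(x)$, and the choice of $x$ gives
$s\theta\le s\theta'<\theta'(x)$. If $s$ follows $x$, then
$s\theta>\theta(x)>\theta'(x)$. Thus, the instance of the list under $\theta$
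does not contain $\theta'(x)$, and it stays sorted when the value of $x$ is
changed to $\theta'(x)$. In a full triple, only one list lacks $\theta'(x)$. So,
$x$ occurs in just one list. Changing the value of $x$ in $\theta$ to
$\theta'(x)$ therefore gives a matching triple that is tagged and has the sum
$\theta(x)\xor\theta'(x)\ne0$. This is again impossible.
\end{proof}

\appendix

\section{Proofs for Section~\ref{sec:lower}}

\subsection*{Proof of Corollary~\ref{cor:lower}}

The sum of $n+1$ given elements of $G$ has a dominated derivation with $n$
steps. So, each of the assumed bounds on the length of simulating derivations
provides a value of $D$ in Theorem~\ref{thm:lower}.

(a) Take $n=1$. A number of steps is an integer, so we can take $D=d$. Then
$P=2M+d$, and taking $d$th roots yields
\[
N+1\ \ge\ 2^{(k-2)/(2d)}P^{-w-2/d}\ \ge\ \tfrac12\,2^{k/(2d)}P^{-w-2}.
\]

(b) Take $n=\lceil\sqrt{k(e+1)}\rceil$ and $D=\lfloor\lambda n+e\rfloor$. Then
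$n=o(k)$, $D=(\lambda+o(1))n$, and $\log_2P=o(k)$. Hence,
\[
\log_2(N+1)\ \ge\ \frac{n(k-n-1)}{2D}-\Big(w+\frac2D\Big)\log_2P
\ =\ \frac{k}{2\lambda}-o(k).
\]

(c) Take $n=\lfloor k/2\rfloor$, and let $D$ be the least number for which the
assumption of Theorem~\ref{thm:lower} holds. If $D>k^2$, we are done. Otherwise,
$P$ is polynomial in $k$, and the theorem gives
$(D+1)\cdot O(\log k)\ge k^2/8-O(k)$. \qed

\section{Proofs for Section~\ref{sec:reduction}}

\subsection*{Proof of Lemma~\ref{lem:gates}}

We keep the $\xor$-rule and the plain clauses. Let $R=(\Gamma\ra\alpha)$ be any
other clause of $T$, and let $a_1\xor s_1,\dots,a_\nu\xor s_\nu$ be the
occurrences of active sums in $R$. We number them as follows. The first
$\nu_0$ are those in $\Gamma$, with every sum listed before the sums it
contains. The remaining ones are those in $\alpha$, with every sum listed after
the sums it contains. Take new variables $y_1,\dots,y_\nu$ and new predicates
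$\aux_1,\dots,\aux_\nu$. For a part $t$ of $R$, let $t^\circ$ result from $t$
by replacing each outermost active sum by its variable $y_j$. Then $t^\circ$ is
plain.

Let $\Gamma_0=\Gamma^\circ$. For $1\le j\le\nu_0$, let $\bar z_j$ list the
variables of $\Gamma_{j-1}$, and let $\Gamma_j=\aux_j(s_j^\circ,\bar z_j)$. For
$\nu_0<j\le\nu$, let $\bar z_j$ list the variables of $\Gamma_{\nu_0}$ and
$y_{\nu_0+1},\dots,y_{j-1}$, and let $\beta_j=\aux_j(s_j^\circ,\bar z_j)$.
Finally, let $\beta_{\nu+1}=\alpha^\circ$. With a new variable $x$, we replace
$R$ by the clauses
\begin{align*}
\Gamma_{j-1}&\ra\aux_j(y_j\xor a_j,\bar z_j)&&(1\le j\le\nu_0),\\
\Gamma_{\nu_0}&\ra\beta_{\nu_0+1},\\
\aux_j(x,\bar z_j)&\ra\beta_{j+1}\{x\xor a_j/y_j\}&&(\nu_0<j\le\nu).
\end{align*}
By the chosen numbering, $y_j$ occurs in $\Gamma_{j-1}$ for $j\le\nu_0$, every
variable of $R$ occurs in $\Gamma_{\nu_0}$, and the variables of $s_j^\circ$ are
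among $\bar z_j$ for $j>\nu_0$. So, we have obtained $\nu$ gates and one plain
clause, all of which satisfy the variable condition. The claims on the number
of clauses, the width, and the running time follow.

(a) Each $\aux_j$ occurs in the conclusion of exactly one clause and in the
premise of exactly one clause, and the lists $\bar z_j$ pass on the variables
bound so far. Suppose that a derivation from $T'\cup B$ applies the last of the
clauses for $R$. Tracing back through the others, we obtain a substitution
$\theta$ such that, modulo $\sim$, the atoms $\Gamma^\circ\theta$ occur earlier,
the derived atom is $\alpha^\circ\theta$, and
$y_j\theta\sim a_j\xor s_j^\circ\theta$ for all $j$. By induction on the nesting
of sums, $\Gamma^\circ\theta\sim\Gamma\theta$ and
$\alpha^\circ\theta\sim\alpha\theta$. So, the atom also follows from the earlier
ones by $R$. Induction on the derivation yields (a).

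(b) Suppose that a dominated derivation applies $R$ with a substitution
$\theta$. Adding an element of $G$ to a dominated message, or applying a free
symbol to dominated messages, gives a dominated message. So, the normal forms of
$s_j\theta$ and $(a_j\xor s_j)\theta$ are dominated. We map $y_j$ to the latter
and, in the $j$th gate with $j>\nu_0$, we map $x$ to the former. Applying the
$\nu+1$ clauses in order then derives $\alpha\theta$ by a dominated derivation
with one application of a plain clause and $\nu$ applications of gates. \qed

\end{document}
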